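# A Short Proof of the Two-Party Lower Bound for Differentially Private Inner Product

Claude

*Autonomous unpublished manuscript*

## Abstract

McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan showed that two parties who estimate the inner product of their $n$-bit inputs with differential privacy must err by $\Omega(\sqrt n/\log n)$. We give a self-contained proof of about one page. It consists of an inequality for two random bits, one induction and a Gaussian integral.

The argument also yields more. It loses no logarithm, and its dependence on the privacy parameter and on the success probability is optimal. The same induction, with weights, handles $(\epsilon,\delta)$-differential privacy with $\delta$ a small constant, where the original proof needs $\delta=O(1/n)$.

## 1 Introduction

Suppose that Alice holds $x\in\{0,1\}^n$, Bob holds $y\in\{0,1\}^n$, and they want to estimate $\langle x,y\rangle=\sum_j x_jy_j$. A server trusted with both strings can release a differentially private answer with error $O(1/\epsilon)$ [DMNS06]. Without a server, each input must also be protected from the other party. Randomized response [War65] achieves this with error of order $\sqrt n$ for constant $\epsilon$.

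The main theorem of McGregor et al. [MMP+11, Theorem 3.9] says that no protocol does much better. On uniform inputs, with probability at least $1-\gamma$, Bob's output in an $\epsilon$-differentially private protocol has error at least
$$\Omega\left(\frac{\sqrt n}{\log n}\cdot\frac{\gamma}{e^\epsilon}\right).$$
Their Theorem A.5 extends this to $(\epsilon,\delta)$-differential privacy when $\gamma\ge 48n\delta$. This paper reproves both statements. It does not address their separate results on communication complexity.

**Earlier proofs.** McGregor et al. observe that, given the transcript, the inputs are independent Santha–Vazirani sources [SV86]. Extending a theorem of Vazirani [Vaz87], they show that the inner product modulo $m$ is an extractor for such sources, and most of the work lies there. They write a high moment of a Fourier coefficient as a collision probability for sums of many copies of one source. They bound that probability by a second Fourier argument, count the exceptional values of the other source, and balance the parameters. They also obtain error $\Omega(\sqrt n)$ for small constant $\epsilon$ and $\delta=0$ from the Gap-Hamming lower bound of Chakrabarti and Regev [CR11].

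Haitner, Mazor, Silbak and Tsfadia [HMST22] give a much longer proof, by reconstruction, whose purpose is to derive key agreement from computational privacy. It removes the logarithm when $\epsilon$ is constant, $\delta\le1/n^2$, the parties have a common output, and the error in question is at least $\log n$.

The work closest to ours in technique is that of Rao and Yehudayoff [RY18, RY22]. They prove that the inner product of independent vectors drawn from large subsets of the cube takes each value with probability $O(1/\sqrt n)$. An induction on one vector bounds a Fourier coefficient in terms of certain phases. An encoding argument, or a second induction that reveals the other vector in reverse order, then controls those phases.

**Our results.** In both theorems below, the probability is over independent uniform inputs $X,Y$ and the coins of the protocol, and $\mathrm{out}$ denotes Bob's output.

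**Theorem 3.4** (Section 3)**.** *For every $\epsilon$-differentially private protocol and every integer $\Delta\ge 0$,*
$$\Pr\big[\,|\mathrm{out}-\langle X,Y\rangle|<\Delta\,\big]\le \frac{6e^\epsilon\Delta}{\sqrt n}.$$

Thus the error is at least $\lfloor\gamma\sqrt n/(6e^\epsilon)\rfloor$ with probability at least $1-\gamma$, for every $\gamma>0$. This is the theorem of McGregor et al. without the factor $\log n$. (Their statement leaves the rounding implicit, but their proof treats the error bound as a positive integer. Section 3.3 shows that rounding is necessary.)

**Theorem 4.3** (Section 4)**.** *Let $F$ be the inner product or the Hamming distance. For every $(\epsilon,\delta)$-differentially private protocol and every integer $\Delta\ge0$,*
$$\Pr\big[\,|\mathrm{out}-F(X,Y)|<\Delta\,\big]\le \frac{15e^\epsilon\Delta}{\sqrt n}+24\delta.$$

Thus the error is at least $\lfloor\gamma\sqrt n/(30e^\epsilon)\rfloor$ with probability at least $1-\gamma$ whenever $\gamma\ge48\delta$. This strengthens [MMP+11, Theorem A.5] in both hypothesis and conclusion.

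We have not seen Theorem 4.3 stated before, and recent work still quotes the bound $\Omega(\sqrt n/\log n)$ for $\delta=o(1/n)$ [AK26]. For sufficiently small constants $\epsilon$ and $\delta$, another route to error $\Omega(\sqrt n)$ with constant probability is to combine [MMP+11, Proposition 4.4] with the information complexity of Gap-Hamming [BGPW13].

**The technique.** We take from McGregor et al. the first step, conditioning on the transcript. Two further ideas appear in the work of Rao and Yehudayoff: expanding a Fourier coefficient one coordinate at a time [RY22, Lemma 8], and revealing the two strings in opposite orders while counting their unpredictable coordinates [RY18, Section 4.2].

The simplification here is to average over Alice's bit and Bob's bit *in the same step*, inside a second moment. Each coordinate then shrinks the mean square of the Fourier coefficient by a fixed factor (Lemma 3.2), and a single induction suffices. The proof needs no extractor, high moments, phases or counting of exceptional inputs. The extractor theorem of [MMP+11] also follows quickly from Lemma 3.2, as Appendix A shows.

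## 2 Definitions

For a string $x$ we write $x_{<j}=(x_1,\dots,x_{j-1})$ and $x_{>j}=(x_{j+1},\dots,x_n)$, and $|x|$ for its number of ones. The symbol $\mathrm E_X$ denotes averaging over $X$ alone.

In a protocol, Alice and Bob use independent private coins $R_A,R_B$ and exchange any finite number of messages. The transcript on inputs $x,y$ is $\Pi(x,y)$. A party's *view* consists of its input, its coins and the transcript. Bob's output may be any real function of his view.

**Definition 2.1** (Two-party differential privacy)**.** *A protocol is $(\epsilon,\delta)$-differentially private if the following holds. Whenever one bit of one party's input is changed, the probabilities $p$ and $p'$ of any event in the other party's view, before and after the change, satisfy $p\le e^\epsilon p'+\delta$. When $\delta=0$, the protocol is $\epsilon$-differentially private.*

We apply this only to events about the transcript. If $(x,y)$ and $(x',y')$ differ in one of their $2n$ bits, then for every set $T$,
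$$\Pr[\Pi(x,y)\in T]\le e^\epsilon\Pr[\Pi(x',y')\in T]+\delta. \tag{1}$$

Protocols are run on independent uniform $X,Y\in\{0,1\}^n$, and we put $\Pi=\Pi(X,Y)$. We need one standard property.

**Fact 2.2.** *Conditioned on $\Pi=\tau$, the pairs $(X,R_A)$ and $(Y,R_B)$ are independent.*

*Proof.* The event $\Pi=\tau$ says that each message of $\tau$ is what its sender would send after the preceding ones. It is therefore the intersection of an event about $(X,R_A)$ and an event about $(Y,R_B)$. □

Finally, let $\omega_t=e^{2\pi it}$. For $|t|\le1/2$ we have $|1-\omega_t|=2|\sin\pi t|\ge4|t|$.

## 3 Differential Privacy and Anti-Concentration

We first show that the input bits keep some variance once the transcript is known. We then show that this forces the inner product to spread over about $\sqrt n$ values.

### 3.1 Conditional Variance from Differential Privacy

Let $W=(\Pi,X_{<j})$. Fix all input bits other than $X_j$, apply (1), and average. This gives, for every set $S$ and every $a\in\{0,1\}$,
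$$\Pr[W\in S,\ X_j=a]\le e^\epsilon\Pr[W\in S,\ X_j=1-a]+\delta/2. \tag{2}$$
The same holds for $Y_j$ with $W=(\Pi,Y_{>j})$.

**Lemma 3.1.** *In an $\epsilon$-differentially private protocol, $\mathrm{Var}(X_j\mid\Pi,X_{<j})$ and $\mathrm{Var}(Y_j\mid\Pi,Y_{>j})$ are always at least $e^{-\epsilon}/4$.*

*Proof.* By (2) with $S$ a single point, the two conditional probabilities of the bit are within a factor $e^\epsilon$ of each other. The larger is at least $1/2$, so the smaller is at least $e^{-\epsilon}/2$. The variance is their product. □

### 3.2 Fourier Decay and the Lower Bound

The key inequality concerns a single coordinate.

**Lemma 3.2.** *Let $\xi,\eta$ be independent random bits, and let $u_0,u_1,\omega\in\mathbb C$ with $|\omega|=1$. Then*
$$\mathrm E_\eta\big|\mathrm E_\xi[\omega^{\xi\eta}u_\xi]\big|^2\le\big(1-\mathrm{Var}(\xi)\,\mathrm{Var}(\eta)\,|1-\omega|^2\big)\,\mathrm E|u_\xi|^2.$$

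*Proof.* A complex random variable $Z$ that equals $z_0,z_1$ with probabilities $p_0,p_1$ has variance $\mathrm E|Z|^2-|\mathrm EZ|^2=p_0p_1|z_0-z_1|^2$. So the left side equals $\mathrm E|u_\xi|^2-\mathrm{Var}(\xi)\,D$, where
$$D=\mathrm E|u_0-\omega^\eta u_1|^2=\mathrm E|\omega^{-\eta}u_0-u_1|^2.$$
A second moment is at least the variance. The two expressions for $D$ therefore give $D\ge\mathrm{Var}(\eta)|1-\omega|^2|u_a|^2$ for $a=1$ and for $a=0$, respectively. Hence $D\ge\mathrm{Var}(\eta)|1-\omega|^2\,\mathrm E|u_\xi|^2$. □

We now apply it once per coordinate. Note that the hypothesis below conditions $X$ on earlier bits and $Y$ on later bits.

**Lemma 3.3.** *Let $X,Y$ be independent random strings in $\{0,1\}^n$ such that $\mathrm{Var}(X_j\mid X_{<j})$ and $\mathrm{Var}(Y_j\mid Y_{>j})$ are always at least $v>0$. Let $|\omega|=1$ and $\rho=1-v^2|1-\omega|^2$. Then*
$$\mathrm E_Y\big|\mathrm E_X\,\omega^{\langle X,Y\rangle}\big|^2\le\rho^n.$$

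*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $X=(X_1,X')$ and $Y=(Y_1,Y')$, and let $u_a(y')=\mathrm E[\omega^{\langle X',y'\rangle}\mid X_1=a]$. Then
$$\mathrm E_X\,\omega^{\langle X,Y\rangle}=\mathrm E_{X_1}\big[\omega^{X_1Y_1}u_{X_1}(Y')\big].$$
Once $Y'$ is fixed, $u_0$ and $u_1$ are constants, and $X_1,Y_1$ are independent bits of variance at least $v$. Applying Lemma 3.2 and averaging over $Y'$ gives
$$\mathrm E_Y\big|\mathrm E_X\,\omega^{\langle X,Y\rangle}\big|^2\le\rho\;\mathrm E_{X_1}\mathrm E_{Y'}|u_{X_1}(Y')|^2.$$
For each $a$, the strings $(X'\mid X_1=a)$ and $Y'$ satisfy the hypothesis with length $n-1$. So $\mathrm E_{Y'}|u_a(Y')|^2\le\rho^{n-1}$. □

The lower bound follows by integrating over $\omega$.

**Theorem 3.4.** *For every $\epsilon$-differentially private protocol and every integer $\Delta\ge0$,*
$$\Pr\big[\,|\mathrm{out}-\langle X,Y\rangle|<\Delta\,\big]\le\frac{6e^\epsilon\Delta}{\sqrt n}.$$

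*Proof.* We prove the bound conditioned on an arbitrary transcript. By Fact 2.2 and Lemma 3.1, Lemma 3.3 applies with $v=e^{-\epsilon}/4$. For $\omega=\omega_t$ with $|t|\le1/2$ we have $\rho\le1-16v^2t^2\le\exp(-t^2e^{-2\epsilon})$.

For every string $y$ and integer $k$,
$$\Pr[\langle X,y\rangle=k]=\int_{-1/2}^{1/2}\mathrm E_X\,\omega_t^{\langle X,y\rangle-k}\,dt\le\int_{-1/2}^{1/2}\big|\mathrm E_X\,\omega_t^{\langle X,y\rangle}\big|\,dt.$$
Fixing $(Y,R_B)$ determines the output and, by Fact 2.2, does not change the distribution of $X$. At most $2\Delta$ integers $k$ satisfy $|\mathrm{out}-k|<\Delta$. Sum over these $k$, average over $(Y,R_B)$, and apply Cauchy–Schwarz and Lemma 3.3. The probability in question is at most
$$2\Delta\int_{-1/2}^{1/2}\mathrm E_Y\big|\mathrm E_X\,\omega_t^{\langle X,Y\rangle}\big|\,dt\le2\Delta\int_{-\infty}^{\infty}\exp\Big(-\frac{nt^2}{2e^{2\epsilon}}\Big)dt=\frac{2\sqrt{2\pi}\,e^\epsilon\Delta}{\sqrt n},$$
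and $2\sqrt{2\pi}<6$. □

This completes the proof of the main theorem.

### 3.3 Tightness of the Bound

Standard tools [War65, DMNS06] show that only the constant in Theorem 3.4 can be improved. Nothing later depends on this.

**Proposition 3.5.** *For all $\epsilon\ge0$ and all integers $n,\Delta\ge1$, some $\epsilon$-differentially private protocol has $|\mathrm{out}-\langle X,Y\rangle|<\Delta$ with probability $\Omega(\min\{1,e^\epsilon\Delta/\sqrt n\})$.*

*Proof.* It suffices to give Bob an estimate whose error is, with probability at least $1/2$, at most a positive integer $M=O(1+e^{-\epsilon}\sqrt n)$. He then outputs a uniformly random integer within $2M$ of the estimate. For $\epsilon<2$, the estimate $n/4$ will do.

For $\epsilon\ge2$, both parties send their inputs with each bit flipped independently with probability $p=1/(1+e^{\epsilon-1})<1/3$. This is $(\epsilon-1)$-differentially private. Subtracting $p$ and dividing by $1-2p$ gives unbiased estimates $\tilde x_j,\tilde y_j\in[-2,2]$ of variance $O(e^{-\epsilon})$.

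Alice then sends $z=\lfloor\langle x,\tilde y\rangle\rfloor+L$, where $\Pr[L=k]\propto e^{-|k|/2}$ for $k\in\mathbb Z$. One bit of $x$ changes the first term by at most 2, so this adds at most 1 to the privacy parameter. Bob's estimate is $z+\langle\tilde x,y-\tilde y\rangle$. Its error is within 1 of $L-\langle x-\tilde x,y-\tilde y\rangle$, which has mean zero and variance $O(1+ne^{-2\epsilon})$. Chebyshev's inequality finishes the proof. □

Taking $\Delta=1$, Bob can be exactly right with probability $\Omega(\min\{1,e^\epsilon/\sqrt n\})$. For smaller $\gamma$, no positive error bound holds with probability $1-\gamma$. This explains the rounding in Section 1.

## 4 Approximate Differential Privacy and Predictable Coordinates

When $\delta>0$, the transcript may give away some input bits. McGregor et al. bound the probability that this happens in any coordinate, at a cost of order $n\delta$. We allow it to happen in a quarter of each party's coordinates, since each such coordinate costs only one factor of $\rho$.

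Fix $0<v\le1/4$. For random strings $X,Y$ and for $x,y$ in their supports, count the predictable coordinates by
$$b(x)=\#\{j:\mathrm{Var}(X_j\mid X_{<j}=x_{<j})<v\},\qquad c(y)=\#\{j:\mathrm{Var}(Y_j\mid Y_{>j}=y_{>j})<v\}.$$

**Lemma 4.1.** *Let $X,Y$ be any independent random strings in $\{0,1\}^n$. Let $|\omega|=1$ and $\rho=1-v^2|1-\omega|^2$. For every complex-valued function $f$,*
$$\mathrm E_Y\Big[\rho^{c(Y)}\big|\mathrm E_X[f(X)\,\omega^{\langle X,Y\rangle}]\big|^2\Big]\le\rho^n\,\mathrm E\big[\rho^{-b(X)}|f(X)|^2\big].$$

*Proof.* Note that $3/4\le\rho\le1$. We repeat the induction of Lemma 3.3. For $n=0$ the two sides are equal. For $n\ge1$, put $u_a(y')=\mathrm E[f(X)\,\omega^{\langle X',y'\rangle}\mid X_1=a]$, with $u_a=0$ if $\Pr[X_1=a]=0$.

Let $s$ be the indicator of $\mathrm{Var}(X_1)<v$, and $s'(y')$ the indicator of $\mathrm{Var}(Y_1\mid Y'=y')<v$. Then
$$b(x)=s+b_{x_1}(x'),\qquad c(y)=s'(y')+c'(y'),$$
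where $b_a$ and $c'$ are the counts for $(X'\mid X_1=a)$ and $Y'$. In particular, $c(y)$ does not depend on $y_1$.

Given $Y'=y'$, the factor in Lemma 3.2 is always at most 1, and it is at most $\rho$ if $s=s'(y')=0$. So it is at most $\rho^{1-s-s'(y')}$. The left side of the lemma is therefore at most
$$\rho^{1-s}\,\mathrm E_{X_1}\mathrm E_{Y'}\big[\rho^{c'(Y')}|u_{X_1}(Y')|^2\big]\le\rho^{1-s}\rho^{n-1}\,\mathrm E\big[\rho^{-b_{X_1}(X')}|f(X)|^2\big],$$
by the induction hypothesis for the functions $f(a,\cdot)$. The last expression is the right side of the lemma. □

Return now to a protocol. Take $v=e^{-\epsilon}/8$, and define $b(X)$ and $c(Y)$ using the distributions of the inputs conditioned on the observed transcript.

**Lemma 4.2.** *In an $(\epsilon,\delta)$-differentially private protocol, $b(X)$ and $c(Y)$ each have expectation at most $3\delta n$, over the inputs and the transcript.*

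*Proof.* Fix $j$ and let $W=(\Pi,X_{<j})$. For $a\in\{0,1\}$, let
$$S_a=\{w:\Pr[X_j=a\mid W=w]>2e^\epsilon\Pr[X_j=1-a\mid W=w]\}.$$
Put $p=\Pr[W\in S_a,X_j=a]$ and $q=\Pr[W\in S_a,X_j=1-a]$. The definition of $S_a$ and (2) give
$$2e^\epsilon q\le p\le e^\epsilon q+\delta/2.$$
Hence $q\le e^\epsilon q\le\delta/2$ and $p\le\delta$. It follows that $\Pr[W\in S_0\cup S_1]\le3\delta$.

Outside $S_0\cup S_1$, the two conditional probabilities of $X_j$ are within a factor $2e^\epsilon$ of each other, so their product is at least $v$. Summing over $j$ proves the claim for $X$. The proof for $Y$ is the same with $W=(\Pi,Y_{>j})$. □

**Theorem 4.3.** *Let $F$ be the inner product or the Hamming distance. For every $(\epsilon,\delta)$-differentially private protocol and every integer $\Delta\ge0$,*
$$\Pr\big[\,|\mathrm{out}-F(X,Y)|<\Delta\,\big]\le\frac{15e^\epsilon\Delta}{\sqrt n}+24\delta.$$

*Proof.* Let $G$ be the event that $b(X)\le n/4$ and $c(Y)\le n/4$. By Lemma 4.2 and Markov's inequality, $G$ fails with probability at most $24\delta$.

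Now condition on an arbitrary transcript. Let $g(x)$ and $h(y)$ be the indicators of $b(x)\le n/4$ and $c(y)\le n/4$. Fourier inversion, applied to $\Pr[g(X)=1,\ F(X,y)=k]$ as in Theorem 3.4, gives
$$\Pr\big[G\text{ and }|\mathrm{out}-F(X,Y)|<\Delta\big]\le2\Delta\int_{-1/2}^{1/2}\mathrm E_Y\Big[h(Y)\big|\mathrm E_X[g(X)\,\omega_t^{F(X,Y)}]\big|\Big]dt. \tag{3}$$
We have $h\le\rho^{c-n/4}$, and $\rho^{-b}|f|^2\le\rho^{-n/4}$ whenever $|f|\le g$. For such $f$, Cauchy–Schwarz and Lemma 4.1 give
$$\mathrm E_Y\Big[h(Y)\big|\mathrm E_X[f(X)\,\omega^{\langle X,Y\rangle}]\big|\Big]\le\big(\rho^{-n/4}\rho^n\rho^{-n/4}\big)^{1/2}=\rho^{n/4}. \tag{4}$$

Write $\rho_t=1-v^2|1-\omega_t|^2$. For the inner product, (4) with $f=g$ bounds the integrand of (3) by $\rho_t^{n/4}$. The Hamming distance equals $|x|+|y|-2\langle x,y\rangle$, so in that case we take $f(x)=g(x)\,\omega_t^{|x|}$ and $\omega=\omega_{-2t}$. This gives the bound $\rho_{-2t}^{n/4}$, which has the same integral because $\rho_t$ has period 1.

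In both cases, (3) is at most
$$2\Delta\int_{-1/2}^{1/2}\rho_t^{n/4}\,dt\le2\Delta\int_{-\infty}^\infty e^{-4v^2nt^2}dt=\frac{8\sqrt\pi\,e^\epsilon\Delta}{\sqrt n},$$
and $8\sqrt\pi<15$. Averaging over transcripts and adding the probability that $G$ fails proves the theorem. □

## 5 Conclusions and Open Problems

The lower bound for inner product uses only two properties of a private protocol: given the transcript, the inputs are independent, and most of their bits keep some variance. Lemma 3.2 converts that variance directly into Fourier decay.

A term proportional to $\delta$ is needed in Theorem 4.3, since Alice may announce her input with probability $\delta$. We have not determined its best coefficient. Our method also says nothing about the question in [MMP+11] of whether approximate privacy can force error well above $\sqrt n$ for some function of sensitivity one. As explained there, uniform inputs cannot give such a bound.

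## References

[AK26] D. Alabi and E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113, 2026.

[BGPW13] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. Information lower bounds via self-reducibility. In *CSR*, 2013.

[CR11] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. In *STOC*, pages 51–60, 2011.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[HMST22] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. In *STOC*, 2022. arXiv:2108.07664.

[MMP+11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *ECCC*, Report No. 106, 2011. Preliminary version in *FOCS*, 2010.

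[RY18] A. Rao and A. Yehudayoff. Anti-concentration in most directions. arXiv:1811.06510, 2018.

[RY22] A. Rao and A. Yehudayoff. Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374, 2022.

[SV86] M. Santha and U. V. Vazirani. Generating quasirandom sequences from semirandom sources. *Journal of Computer and System Sciences*, 33(1):75–87, 1986.

[Vaz87] U. V. Vazirani. Strong communication complexity or generating quasirandom sequences from two communicating semirandom sources. *Combinatorica*, 7(4):375–392, 1987.

[War65] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

## A Randomness Extraction from the Two-Bit Inequality

Our lower bounds bypass the extractor theorem [MMP+11, Theorem 3.4], which assumes only min-entropy of $Y$ and is of independent interest. Here we recover it, with its factor $\log(m/\beta)$ improved to $\ln(4/\beta)$. The use of a high moment and the final Parseval step follow [MMP+11]. Lemma 3.2 replaces their estimate of that moment.

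**Theorem A.1.** *Let $\alpha,\beta,\gamma\in(0,1]$, let $m\ge2$ be an integer, and let $X,Y$ be independent random strings in $\{0,1\}^n$. Suppose that the two conditional probabilities of $X_j$ given $X_{<j}$ are always within a factor $1/\alpha$ of each other, and that $\Pr[Y=y]\le2^{-\beta n}$ for all $y$. If*
$$n\ge\frac{2m^2}{\alpha\beta}\cdot\ln\frac4\beta\cdot\log_2\frac m{\gamma^2},$$
*then $(Y,\langle X,Y\rangle\bmod m)$ is within statistical distance $\gamma$ of $(Y,U)$, where $U$ is uniform on $\mathbb Z_m$ and independent of $Y$.*

*Proof.* Let $\omega\ne1$ be an $m$th root of unity, so that $|1-\omega|\ge4/m$. Put
$$\varphi_\omega(y)=\mathrm E_X\,\omega^{\langle X,y\rangle},\qquad\lambda=1-\frac{\alpha}{m^2},\qquad r=\frac{m^2}{\alpha}\ln\frac4\beta\ge1.$$

Let $\xi$ be a bit of variance at least $\alpha/4$, as each $X_j$ is given $X_{<j}$. Consider the two numbers $|\mathrm E_\xi[\omega^{\xi\eta}u_\xi]|^2$ for $\eta=0,1$. Both are at most $\mathrm E|u_\xi|^2$. By Lemma 3.2 with $\eta$ uniform, one of them is at most $\lambda\,\mathrm E|u_\xi|^2$. Jensen's inequality then gives
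$$\sum_{\eta\in\{0,1\}}\big|\mathrm E_\xi[\omega^{\xi\eta}u_\xi]\big|^{2r}\le(1+\lambda^r)\,\mathrm E|u_\xi|^{2r}.$$
Run the induction of Lemma 3.3 with this inequality, summing over $y$ instead of averaging. The result is
$$\sum_{y\in\{0,1\}^n}|\varphi_\omega(y)|^{2r}\le(1+\lambda^r)^n\le(1+\beta/4)^n\le2^{\beta n/2}.$$
Consequently,
$$\mathrm E|\varphi_\omega(Y)|^2\le\big(\mathrm E|\varphi_\omega(Y)|^{2r}\big)^{1/r}\le2^{-\beta n/(2r)}\le\gamma^2/m.$$

For fixed $y$, Cauchy–Schwarz and Parseval's identity bound the distance of $\langle X,y\rangle\bmod m$ from uniform by $\frac12\big(\sum_{\omega\ne1}|\varphi_\omega(y)|^2\big)^{1/2}$. By concavity of the square root, its average over $Y$ is at most $\gamma/2$. □
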